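\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper,margin=1in]{geometry}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{corollary}[thm]{Corollary}
\newtheorem{as}{Assumption}
\newtheorem{alg}{Algorithm}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}

\newcommand{\mR}{\mathbb{R}}
\newcommand{\mE}{\mathbb{E}}
\newcommand{\mP}{\mathbb{P}}
\newcommand{\me}{\mathrm{e}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\TX}{\mathcal{T}_{\mathbf{x}}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{A Short Proof of Optimal Rates for Kernel Conjugate Gradient
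Methods with Random Projections}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Lin and Cevher on kernel conjugate
gradient methods (KCGM) with random projections, stopped by the discrepancy
principle. The assumptions, the norms, the rates and the powers of
$\log(2/\delta)$ are unchanged, and the non-attainable case is included.
The nonlinearity of the method is handled by one inequality, which bounds the
residual one step before a given iterate by a residual of gradient flow.
All degrees of smoothness are treated by the same argument. The proof needs
neither the theory of orthogonal polynomials nor perturbation inequalities for
fractional powers of operators. It quotes only two Bernstein inequalities, and
uses each of them once.
\end{abstract}

\section{Introduction}\label{sec:intro}

Let $H$ be a real separable Hilbert space, and suppose that we observe $n$
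independent pairs $(x_i,y_i)$ with a common unknown law $\rho$ on $H\times\mR$.
In least-squares regression one looks for $\omega\in H$ with small risk
\[
\int_{H\times\mR}(\la\omega,x\ra-y)^2\,d\rho(x,y).
\]
Kernel regression is the case where $x$ is the feature vector of an input.

To save computation, one may confine the search to a subspace obtained by
sketching or by Nystr\"om subsampling. Lin and Cevher \cite{LC} run a conjugate
gradient iteration on the normal equation $\cU\omega=b$ of the confined problem,
and stop when the residual $r_t=b-\cU\omega_t$ falls below a threshold. Their
main result \cite[Theorem~3.1]{LC} states that an accurate enough projection
causes no loss in the rate of convergence.

Their proof follows the three steps of the classical analysis \cite{Nem,Hanke}.
Write $r_t=p_t(\cU)b$ for a polynomial $p_t$, put $D_t=|p_t'(0)|$, and let
$\hat t$ be the stopping index. One first bounds $D_{\hat t-1}$. One then bounds
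the jump $D_{\hat t}-D_{\hat t-1}$, using a second family of orthogonal
polynomials. Finally one bounds the error in terms of $D_{\hat t}$. In \cite{LC}
each step is done twice, for smoothness $\zeta\le1$ and for $\zeta>1$. The passage
from the population covariance to $\cU$ relies on the inequalities of Cordes and
Hansen, on perturbation bounds for operator powers, and on four concentration
estimates.

In this paper we prove the same theorem from two observations. The first is
\begin{equation}\label{eq:intro}
\|r_{t-1}\|\le5\,\|\me^{-D_t\cU}b\|.
\end{equation}
The index is $t-1$ on the left and $t$ on the right. Hence the failure of the
stopping rule at $\hat t-1$ bounds $D_{\hat t}$ directly, and there is no jump to
estimate. The proof of \eqref{eq:intro} uses only the minimization that defines the
iterates. The second observation is that smoothness of any order can be recorded in a
finite chain of vectors with $\cU v_0\approx b$ and
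$\cU v_j\approx\lambda v_{j-1}$, the last of which is small. Each link is linear
in $\cU$, so powers of different operators never have to be compared, and one
computation verifies all the links.

\paragraph{Related Works}
Order optimality of conjugate gradients with the discrepancy principle is due to
Nemirovskii \cite{Nem}; see also \cite{Hanke,Plato}. Blanchard and Kr\"amer
\cite{BK} carried the argument over to kernel regression without projection,
with additional unlabeled data in the non-attainable case. Hanke's version of the
argument also underlies \cite{SKM} and the recent paper \cite{Kin}. Linear spectral
methods with projections are studied in \cite{RCR,LC20,WW}. We know of no proof
of the full theorem of \cite{LC} other than the original one.

The closest simplification of the conjugate gradient analysis is that of Hucker and
Rei\ss\ \cite{HR}, continued in \cite{HRS}, and the comparison with gradient flow
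is theirs. In our notation, Proposition~4.6 and Lemma~4.7 of \cite{HR} give
$\|r_t\|\le\|\me^{-D_t\cU/2}b\|$, with the same index on both sides. They remove
the jump by interpolating between consecutive iterates. This changes the
estimator, and it calls for a study of the zeros of the interpolated polynomials.
Inequality \eqref{eq:intro} deals with the original iterates.

Several other ingredients are borrowed. Removing the factor of $p_t$ that belongs to its
smallest zero is Nemirovskii's device. To our recollection, his argument as
presented in \cite{Plato} also uses the quotient as a competitor at step $t-1$, in
one branch of a case distinction on the growth of $D_t$; we claim no novelty for
that idea. Moving the zeros of an extremal polynomial is a classical argument of
Fej\'er type. The split of the error into low and high frequencies is as in
\cite{Hanke,BK,LC}. The spectral cut-off $w_0$, the treatment of $(I-P)w_0$ and the
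concentration arguments follow \cite{CD,RCR,LC20,LC}, and the chain is a form of
the usual telescoping identity for integer powers. What we add is inequality
\eqref{eq:intro} with its direct proof, and the reduction of the whole theorem to
the single deterministic Lemma~\ref{lem:det}.

\paragraph{Organization}
Section~\ref{sec:learning} fixes the notation and defines the algorithm.
Section~\ref{sec:main} states the assumptions and the theorem, which is proved in
Section~\ref{sec:proof}. The two routine concentration estimates are proved in the
Appendix.

\section{Learning with Projected Kernel Conjugate Gradient Methods}
\label{sec:learning}

\subsection{Notations and Auxiliary Operators}

We write $\|\cdot\|$ for the norm of $H$ and for operator norms. The law of $x$ is
$\rho_X$, and $\|\cdot\|_\rho$ is the norm of $L^2_{\rho_X}$. Throughout,
$\|x\|\le\kappa$ almost surely, where $\kappa\ge1$. For a positive operator $A$ and
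$s>0$ we put $A_s=A+sI$.

Define $\cS:H\to L^2_{\rho_X}$ by $\cS\omega=\la\omega,\cdot\ra$, and let
\[
\cT=\cS^*\cS=\mE[x\otimes x],\qquad \cL=\cS\cS^*,\qquad
\TX=\frac1n\sum_{i=1}^nx_i\otimes x_i,\qquad h=\frac1n\sum_{i=1}^ny_ix_i .
\]
Then $\tr\cT\le\kappa^2$; we exclude the trivial case $\cT=0$. Let $\sigma_i$ be the
positive eigenvalues of $\cT$, with orthonormal eigenvectors $e_i$. The functions
$\phi_i=\sigma_i^{-1/2}\cS e_i$ form an orthonormal basis of $\overline{\ran\cS}$,
and $\cL\phi_i=\sigma_i\phi_i$. Negative powers of $\cT$ and $\cL$ are defined
through these expansions. For $v\in H$ and $0\le a\le\frac12$, expanding $v$ and
applying H\"older's inequality gives
\begin{equation}\label{eq:holder}
\|\cL^{-a}\cS v\|_\rho\le\|\cT^{1/2-a}v\|\le\|\cT^{1/2}v\|^{1-2a}\,\|v\|^{2a}.
\end{equation}
Let $f_\rho(x)=\mE[y\,|\,x]$, and let $f_H$ be the orthogonal projection of $f_\rho$
onto $\overline{\ran\cS}$. Thus $\cS^*f_\rho=\cS^*f_H$, and the excess risk of
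$\omega$ equals $\|\cS\omega-f_H\|_\rho^2$.

\subsection{The Projected Iteration}

Let $P$ be an orthogonal projection in $H$. It may be random and may depend on the
sample. Put
\[
\cU=P\TX P,\qquad b=Ph,\qquad
\cK_t=\operatorname{span}\{b,\cU b,\dots,\cU^{t-1}b\},\qquad\cK_0=\{0\}.
\]

\begin{alg}[Projected KCGM \cite{LC}]\label{alg}
For $t=0,1,2,\dots$, let
\[
\omega_t=\argmin_{\omega\in\cK_t}\|b-\cU\omega\|,\qquad r_t=b-\cU\omega_t .
\]
\end{alg}

The range of $\cU$ is $\operatorname{span}\{Px_1,\dots,Px_n\}$. It contains $b$, and
$\cU$ is injective on it. So $\omega_t$ is unique and lies in $\ran P$, and $r_t=0$
once $t\ge\operatorname{rank}\cU$.

\section{Main Results}\label{sec:main}

\subsection{Assumptions}

We work under the three assumptions of \cite{LC}. They concern the noise, the
smoothness of $f_H$ and the effective dimension.

\begin{as}\label{as:noise}
There are $M,Q,B>0$ such that
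$\mE[\,|y|^m\,|\,x]\le\frac12m!\,M^{m-2}Q^2$ almost surely for all integers
$m\ge2$, and
$\mE[(f_H(x)-f_\rho(x))^2\,x\otimes x]\preceq B^2\cT$.
\end{as}

\begin{as}\label{as:source}
There are $\zeta,R\ge0$ such that $f_H=\cL^\zeta g$ with $\|g\|_\rho\le R$.
\end{as}

\begin{as}\label{as:cap}
There are $\gamma\in[0,1]$ and $c_\gamma>0$ such that
$\cN(s):=\tr(\cT\cT_s^{-1})\le c_\gamma s^{-\gamma}$ for all $s>0$.
\end{as}

Assumption~\ref{as:noise} with $m=2$ gives $|f_\rho|\le Q$.
Assumption~\ref{as:source} gives $f_H=\sum_i\sigma_i^\zeta g_i\phi_i$ with
$\sum_ig_i^2\le R^2$. If $\zeta\ge\frac12$, then $f_H=\cS\omega_H$ for
$\omega_H=\sum_i\sigma_i^{\zeta-1/2}g_ie_i$.

\subsection{Rates for a General Projection}

\begin{thm}[{Lin and Cevher \cite[Theorem 3.1]{LC}}]\label{thm:main}
Let Assumptions~\ref{as:noise}--\ref{as:cap} hold, let
$0\le a\le\zeta\wedge\frac12$, and put
\begin{equation}\label{eq:lambda}
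\lambda=\begin{cases}
n^{-1/(2\zeta+\gamma)}&\text{if }2\zeta+\gamma>1,\\
(1\vee\log n^\gamma)/n&\text{if }2\zeta+\gamma\le1.
\end{cases}
\end{equation}
Suppose that there is $C_1'\ge1$ such that
\begin{equation}\label{eq:proj}
\mP\Big(\|(I-P)\cT^{1/2}\|^2>C_1'\,\lambda^{\frac{(1\vee\zeta)-a}{1-a}}
\log\tfrac2\delta\Big)\le\delta\qquad\text{for all }\delta\in(0,1).
\end{equation}
Then there are $\tilde C_1,\tilde C_2>0$, depending only on
$\zeta,\gamma,c_\gamma,\|\cT\|,\kappa,M,Q,B,R,C_1'$, with the following property.
Given $\delta\in(0,1)$, let $\hat t$ be the smallest $t\ge0$ such that
\begin{equation}\label{eq:stop}
\|r_t\|\le\tilde C_1\,\lambda^{\zeta+1/2}\log^{3/2}\tfrac2\delta .
\end{equation}
With probability at least $1-\delta$,
\begin{equation}\label{eq:rate}
\|\cL^{-a}(\cS\omega_{\hat t}-f_H)\|_\rho
\le\tilde C_2\,\lambda^{\zeta-a}\log^{2-a}\tfrac2\delta ,
\end{equation}
and, if $\zeta\ge\frac12$, also
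\begin{equation}\label{eq:rateH}
\|\cT^{1/2-a}(\omega_{\hat t}-\omega_H)\|
\le\tilde C_2\,n^{-\frac{\zeta-a}{2\zeta+\gamma}}\log^{2-a}\tfrac2\delta .
\end{equation}
\end{thm}

Condition \eqref{eq:proj} holds trivially when there is no projection.

\begin{corollary}
Under Assumptions~\ref{as:noise}--\ref{as:cap}, classical KCGM $(P=I)$ satisfies the
conclusions of Theorem~\ref{thm:main} for every $a\in[0,\zeta\wedge\frac12]$.
\end{corollary}

The results of \cite{LC} for particular sketches and Nystr\"om schemes are obtained
there by checking \eqref{eq:proj}. That check is separate from the proof of the
theorem, and we do not repeat it.

\begin{rem}
The rule \eqref{eq:stop} is tested from $t=0$ on. This is explicit in \cite{BK}, and
implicit in the proof in \cite{LC}, which uses the failure of the rule at $\hat t-1$.
The convention is necessary. Take $H=\mR^2$ and $P=I$, and let $(x,y)$ equal
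$((1,0),0)$ with probability $\frac12$ and $((0,s),\pm1)$ with probability $\frac14$
each. Then $f_H=0$, and the assumptions hold uniformly in $s\in(0,1]$. But whenever
$\sum_iy_i\ne0$, the error $\|\cL^{-a}\cS\omega_1\|_\rho$ is a positive multiple of
$s^{-2a}$, which is unbounded as $s\to0$ if $a>0$.
\end{rem}

\section{Proof}\label{sec:proof}

Subsection~\ref{sub:res} proves \eqref{eq:intro}. Subsection~\ref{sub:det} deduces
that the stopped iterate is close to the first vector of any approximate chain for
$\cU$, and writes down an exact chain for $\cT$. Subsections~\ref{sub:prob} and
\ref{sub:proj} show that $P$ maps the exact chain to an approximate one.
Subsection~\ref{sub:final} collects the bounds.

We write $X\lesssim Y$ if $X\le CY$ with $C$ depending only on the parameters listed
in Theorem~\ref{thm:main}, and we abbreviate
\[
\ell=\log(2/\delta),\qquad\theta=\lambda^{(\zeta-1)\vee0}.
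\]
Note that $\ell>\frac12$, $1/n\le\lambda\le1$, $\theta\le1$ and
$\theta\lambda=\lambda^{1\vee\zeta}$.

\subsection{A Residual Inequality}\label{sub:res}

\begin{lemma}\label{lem:res}
For each $t\ge1$ there are a number $D\ge0$ and a polynomial $q$ with
$\omega_t=q(\cU)b$ such that
\begin{enumerate}
\item[1)] $0\le q(u)\le D$ whenever $u\ge0$ and $Du\le1$;
\item[2)] $\|r_{t-1}\|\le5\,\|\me^{-D\cU}b\|$.
\end{enumerate}
\end{lemma}

\begin{proof}
By definition, $\|r_t\|$ is the minimum of $\|p(\cU)b\|$ over real polynomials
$p(u)=1-uq(u)$ of degree at most $t$, and every minimizer gives $\omega_t=q(\cU)b$.
Factor a minimizer as $\prod_{j=1}^t(1-\alpha_ju)$ with $\alpha_j\in\mathbb C$, zero
being allowed. Since $\big|1-|\alpha_j|u\big|\le|1-\alpha_ju|$ for $u\ge0$, it
remains a minimizer when each $\alpha_j$ is replaced by $|\alpha_j|$. So we may assume
$0\le\alpha_1\le\dots\le\alpha_t$. Put $D=\sum_j\alpha_j$. Part 1) follows from
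\[
q(u)=\sum_{j=1}^t\alpha_j\prod_{i<j}(1-\alpha_iu).
\]

Let $z=\prod_{j<t}(I-\alpha_j\cU)b$. Minimality at step $t-1$ gives
$\|r_{t-1}\|\le\|z\|$. Minimality at step $t$ shows that $\alpha_t$ minimizes
$\|z-\alpha\,\cU z\|^2$ over $\alpha\in\mR$, so $\la\cU(I-\alpha_t\cU)z,z\ra=0$.
Adding $4\alpha_t$ times this quantity to $\|z\|^2$, we get
\[
\|z\|^2=\la\psi(\cU)b,b\ra,\qquad
\psi(u)=\big(1+4\alpha_tu(1-\alpha_tu)\big)\prod_{j<t}(1-\alpha_ju)^2 .
\]
It remains to check that $\psi(u)\le25\,\me^{-2Du}$ for $u\ge0$. The first factor of
$\psi$ is at most $2$, and it is negative if $\alpha_tu>\frac54$. So let
$\alpha_tu\le\frac54$. On $[0,\frac54]$ we have $|1-s|\le\me^{-s}$, because
$\frac14<\me^{-5/4}$. Therefore
\[
\psi(u)\le2\,\me^{-2(D-\alpha_t)u}\le2\,\me^{5/2}\me^{-2Du}\le25\,\me^{-2Du}.
\qedhere
\]
\end{proof}

\subsection{Deterministic Analysis}\label{sub:det}

The next lemma contains all that we need to know about the stopped iteration.

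\begin{lemma}\label{lem:det}
Let $\eps>0$, let $k\ge0$ be an integer, and put $v_{-1}=b/\lambda$. Suppose that
$v_0,\dots,v_k\in H$ satisfy
\begin{equation}\label{eq:chain}
\|\cU_\lambda^{-1/2}(\lambda v_{j-1}-\cU v_j)\|\le\eps\quad(0\le j\le k),
\qquad\sqrt\lambda\,\|v_k\|\le\eps .
\end{equation}
Let $c=(k+2)^{k+2}$ and $\tau\ge5c$. If $\hat t$ is the smallest $t\ge0$ with
$\|r_t\|\le\tau\eps\sqrt\lambda$, then
\[
\|\cU_\lambda^{1/2}(\omega_{\hat t}-v_0)\|\le4\tau\eps .
\]
\end{lemma}

\begin{proof}
The operators $G=\lambda\,\cU_\lambda^{-1}$ and $I-G=\cU_\lambda^{-1}\cU$ are
commuting contractions, and
\[
Gv_{j-1}=(I-G)v_j+\cU_\lambda^{-1}(\lambda v_{j-1}-\cU v_j).
\]
Hence $\|G^{k-j+1}v_{j-1}\|\le\|G^{k-j}v_j\|+\eps/\sqrt\lambda$. Descending from
$j=k$, we find $\|G^{k+1}v_j\|\le\|G^{k-j}v_j\|\le(k+2)\eps/\sqrt\lambda$ for
$-1\le j\le k$. Since $\me^{s}\ge\big(\frac{1+s}{k+1}\big)^{k+1}$ for $s\ge0$, it
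follows that
\begin{equation}\label{eq:flow}
\|\me^{-\cU/\lambda}v_j\|\le c\,\eps/\sqrt\lambda\qquad(j=-1,0).
\end{equation}
Let $F$ be the spectral projection of $\cU$ for the interval $[0,\lambda]$.

\emph{Low frequencies.} If $\hat t\ge1$, take $D$ and $q$ from Lemma~\ref{lem:res}
with $t=\hat t$. By Part 2), the definition of $\hat t$ and \eqref{eq:flow},
\[
5\|\me^{-D\cU}b\|\ge\|r_{\hat t-1}\|>5c\,\eps\sqrt\lambda
\ge5\|\me^{-\cU/\lambda}b\| .
\]
This forces $D<1/\lambda$, so Part 1) gives
$\|F\omega_{\hat t}\|\le\|Fb\|/\lambda=\|Fv_{-1}\|$. The same bound is trivial if
$\hat t=0$. As $\|Fv\|\le\me\,\|\me^{-\cU/\lambda}v\|$ for all $v$, \eqref{eq:flow}
yields
\[
\|F\cU_\lambda^{1/2}(\omega_{\hat t}-v_0)\|
\le\sqrt{2\lambda}\,\big(\|Fv_{-1}\|+\|Fv_0\|\big)\le8c\,\eps .
\]

\emph{High frequencies.} For $u>\lambda$ we have
$(u+\lambda)^{1/2}\le2u(u+\lambda)^{-1/2}$. Also
$\cU(\omega_{\hat t}-v_0)=(b-\cU v_0)-r_{\hat t}$. Hence
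\[
\|(I-F)\cU_\lambda^{1/2}(\omega_{\hat t}-v_0)\|
\le2\|\cU_\lambda^{-1/2}(b-\cU v_0)\|+2\|r_{\hat t}\|/\sqrt\lambda
\le2(1+\tau)\eps .
\]
The two bounds add up to at most $(10c+2\tau)\eps\le4\tau\eps$.
\end{proof}

For $\cT$ there is an exact chain. From now on $k=\lceil\zeta\rceil$, and
\begin{equation}\label{eq:w}
w_j=\sum_{i:\,\sigma_i\ge\lambda}(\lambda/\sigma_i)^j\,\sigma_i^{\zeta-1/2}g_ie_i
\quad(0\le j\le k),\qquad\text{so that}\quad\cT w_j=\lambda w_{j-1}\quad(j\ge1).
\end{equation}

\begin{lemma}\label{lem:w}
For $0\le s\le\zeta\wedge\frac12$ and $0\le j\le k$, the following hold.
\begin{enumerate}
\item[1)] $\|\cL^{-s}(\cS w_0-f_H)\|_\rho\le R\lambda^{\zeta-s}$. If
$\zeta\ge\frac12$, also $\|\cT^{1/2-s}(w_0-\omega_H)\|\le R\lambda^{\zeta-s}$.
\item[2)] $\|w_0\|\lesssim1\vee\lambda^{\zeta-1/2}$, \
$\|w_k\|\le R\lambda^{\zeta-1/2}$, \ and \
$\|\cT^{-1/2}w_j\|\lesssim1\vee\lambda^{\zeta-1}=\lambda^{\zeta-1}/\theta$.
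\end{enumerate}
\end{lemma}

\begin{proof}
Both norms in Part 1) have square
$\sum_{\sigma_i<\lambda}\sigma_i^{2(\zeta-s)}g_i^2$. In Part 2), the factors
multiplying $g_ie_i$ are at most $\sigma_i^{\zeta-1/2}$, $\lambda^{\zeta-1/2}$ and
$\sigma_i^{\zeta-1}$ respectively, and $\lambda\le\sigma_i\le\kappa^2$.
\end{proof}

\subsection{Probabilistic Estimates}\label{sub:prob}

Each of the next two lemmas is one application of a Bernstein inequality; see
Appendix~\ref{app}. The factor $\theta$ in the first lemma is what lets us treat all
$\zeta$ together.

\begin{lemma}\label{lem:cov}
There is $K$ with $2\le K\lesssim1$ such that, for $\mu=K\ell\lambda$ $(\ge\lambda)$,
with probability at least $1-\delta/3$,
\begin{equation}\label{eq:cov}
\|\cT_\mu^{-1/2}(\TX-\cT)\cT_\mu^{-1/2}\|\le\theta/2 .
\end{equation}
\end{lemma}

\begin{lemma}\label{lem:noise}
With probability at least $1-\delta/3$,
\begin{equation}\label{eq:noise}
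\|\cT_\lambda^{-1/2}(h-\TX w_0)\|\lesssim\ell\lambda^\zeta .
\end{equation}
\end{lemma}

\subsection{Projection Errors}\label{sub:proj}

By \eqref{eq:proj}, with probability at least $1-\delta/3$,
\begin{equation}\label{eq:Delta}
\Delta:=\|(I-P)\cT^{1/2}\|^2\lesssim\ell\,\lambda^{\frac{(1\vee\zeta)-a}{1-a}}
\le\ell\,\theta\lambda .
\end{equation}

\begin{lemma}\label{lem:chain}
Suppose that \eqref{eq:cov}, \eqref{eq:noise} and \eqref{eq:Delta} hold. Then
\begin{equation}\label{eq:norms}
\|\cT_\mu^{1/2}P\,\cU_\lambda^{-1/2}\|\lesssim\ell^{1/2},
\end{equation}
and the vectors $v_j=Pw_j$ satisfy \eqref{eq:chain} with
$\eps=C_0\ell^{3/2}\lambda^\zeta$, for a deterministic constant $C_0\lesssim1$.
\end{lemma}

\begin{proof}
Inequality \eqref{eq:cov} says that $\pm(\TX-\cT)\preceq\frac\theta2\cT_\mu$. Since
$\theta\le1$,
\[
\cT_\mu\preceq2(\TX+\mu I),\qquad\TX\preceq\tfrac32\cT+\tfrac12\theta\mu I .
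\]
The first relation gives $P\cT_\mu P\preceq2(\mu/\lambda)\,\cU_\lambda$, which is
\eqref{eq:norms}. The second gives
$\|\TX^{1/2}(I-P)\|^2\le\frac32\Delta+\frac12\theta\mu\lesssim\ell\theta\lambda$.

Put $d_0=h-\TX w_0$, and $d_j=(\cT-\TX)w_j$ for $j\ge1$. By \eqref{eq:w} and
$\lambda v_{-1}=Ph$,
\begin{equation}\label{eq:link}
\lambda v_{j-1}-\cU v_j=Pd_j+P\TX(I-P)w_j\qquad(0\le j\le k).
\end{equation}
We have $\|\cT_\mu^{-1/2}d_0\|\lesssim\ell\lambda^\zeta$ by \eqref{eq:noise}. For
$j\ge1$, the vector $w_j$ involves only eigenvalues $\sigma_i\ge\lambda$, and
$\cT^{1/2}w_j=\lambda\cT^{-1/2}w_{j-1}$. So \eqref{eq:cov} and Lemma~\ref{lem:w} give
\[
\|\cT_\mu^{-1/2}d_j\|\le\theta\,\|\cT_\mu^{1/2}w_j\|
\le\theta\,(1+\mu/\lambda)^{1/2}\,\lambda\,\|\cT^{-1/2}w_{j-1}\|
\lesssim\ell^{1/2}\lambda^\zeta .
\]
By \eqref{eq:norms}, $\|\cU_\lambda^{-1/2}Pd_j\|\lesssim\ell^{3/2}\lambda^\zeta$ for
all $j$. For the last term of \eqref{eq:link}, note that
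$\|\cU_\lambda^{-1/2}P\TX^{1/2}\|\le1$ because $P\TX P=\cU$. Hence
\[
\|\cU_\lambda^{-1/2}P\TX(I-P)w_j\|
\le\|\TX^{1/2}(I-P)\|\,\Delta^{1/2}\,\|\cT^{-1/2}w_j\|
\lesssim\ell\theta\lambda\cdot\lambda^{\zeta-1}/\theta=\ell\lambda^\zeta .
\]
Finally, $\sqrt\lambda\,\|v_k\|\le R\lambda^\zeta$ by Lemma~\ref{lem:w}.
\end{proof}

\subsection{Deriving the Main Result}\label{sub:final}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
With probability at least $1-\delta$, the estimates \eqref{eq:cov}, \eqref{eq:noise}
and \eqref{eq:Delta} all hold. We work on this event. Take $\eps$ from
Lemma~\ref{lem:chain}, and put $\tau=5(k+2)^{k+2}$ and $\tilde C_1=\tau C_0$. The
threshold in \eqref{eq:stop} is then $\tau\eps\sqrt\lambda$.

By Lemma~\ref{lem:det}, the vector $v=\omega_{\hat t}-Pw_0$ satisfies
$\|\cU_\lambda^{1/2}v\|\lesssim\eps$. Thus $\|v\|\lesssim\eps/\sqrt\lambda$. Since
$v=Pv$, \eqref{eq:norms} also gives $\|\cT^{1/2}v\|\lesssim\ell^{1/2}\eps$. By
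\eqref{eq:holder},
\[
\|\cT^{1/2-a}v\|\lesssim\ell^{1/2-a}\lambda^{-a}\eps
\lesssim\ell^{2-a}\lambda^{\zeta-a}.
\]
The vector $v'=(I-P)w_0$ satisfies $\|v'\|\le\Delta^{1/2}\|\cT^{-1/2}w_0\|$ and
$\|\cT^{1/2}v'\|\le\Delta\,\|\cT^{-1/2}w_0\|$. By \eqref{eq:holder},
\eqref{eq:Delta} and Lemma~\ref{lem:w},
\[
\|\cT^{1/2-a}v'\|\le\Delta^{1-a}\|\cT^{-1/2}w_0\|
\lesssim\ell^{1-a}\,\theta\lambda^{1-a}\cdot\lambda^{\zeta-1}/\theta
=\ell^{1-a}\lambda^{\zeta-a}.
\]
As $\omega_{\hat t}-w_0=v-v'$, we conclude that
\[
\|\cL^{-a}\cS(\omega_{\hat t}-w_0)\|_\rho
\le\|\cT^{1/2-a}(\omega_{\hat t}-w_0)\|\lesssim\ell^{2-a}\lambda^{\zeta-a}.
\]
Adding Part 1) of Lemma~\ref{lem:w} with $s=a$ proves \eqref{eq:rate}. It also proves
\eqref{eq:rateH}, because $\lambda=n^{-1/(2\zeta+\gamma)}$ whenever
$\zeta\ge\frac12$: the second case of \eqref{eq:lambda} then occurs only for
$\zeta=\frac12$ and $\gamma=0$.
\end{proof}

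\appendix

\section{Proof of the Probabilistic Lemmas}\label{app}

\subsection{Proof of Lemma~\ref{lem:cov}}

We quote the Bernstein inequality with intrinsic dimension; see
\cite[Theorem~7.7.1]{Tropp} for matrices and \cite[Section~3.2]{Min} for the passage
to operators.

\begin{lemma}\label{lem:opB}
Let $Z_1,\dots,Z_n$ be i.i.d.\ centered self-adjoint Hilbert--Schmidt operators on
$H$. Suppose that $\|Z_1\|\le\Lambda$ almost surely and $\mE Z_1^2\preceq V$, where
$V\ne0$ is of trace class. For $\delta\in(0,1)$, with probability at least $1-\delta$,
\[
\Big\|\frac1n\sum_{i=1}^nZ_i\Big\|
\le\frac{2\Lambda\beta}{3n}+\sqrt{\frac{2\|V\|\beta}{n}},
\qquad\beta=\log\frac{14\tr V}{\delta\|V\|}.
\]
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:cov}]
The choice \eqref{eq:lambda} ensures that
\begin{equation}\label{eq:log}
1+\gamma\log(1/\lambda)\lesssim n\lambda\theta^2 .
\end{equation}
Indeed, if $2\zeta+\gamma\le1$, the right side is $1\vee\gamma\log n$, and
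$1/\lambda\le n$. Otherwise it is $\lambda^{-s}$ with
$s=2(\zeta\wedge1)+\gamma-1>0$, and $\log(1/\lambda)\le\lambda^{-s}/s$.

Let $K\ge2$, $A_i=\cT_\mu^{-1/2}(x_i\otimes x_i)\cT_\mu^{-1/2}$ and
$Z_i=A_i-\mE A_i$. With $\Lambda=\kappa^2/\mu$ we have
$0\preceq A_i\preceq\Lambda I$. Hence $\|Z_i\|\le\Lambda$ and
$\mE Z_i^2\preceq\mE A_i^2\preceq V:=\Lambda\cT\cT_\mu^{-1}$. Moreover
$\|V\|\le\Lambda$ and
\[
\frac{\tr V}{\|V\|}=\cN(\mu)+\frac{\mu\,\cN(\mu)}{\|\cT\|}
\le c_\gamma\lambda^{-\gamma}+\frac{\kappa^2}{\|\cT\|}.
\]
Apply Lemma~\ref{lem:opB} with $\delta/3$ in place of $\delta$. By \eqref{eq:log},
$\beta\lesssim\ell n\lambda\theta^2$, so $\Lambda\beta/n\lesssim\theta^2/K$, with
constants that do not depend on $K$. Choose $K$ so large that
$\Lambda\beta/n\le\theta^2/18$. The norm in \eqref{eq:cov} is then at most
$\theta^2/27+\theta/3\le\theta/2$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:noise}}

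We quote the inequality of Pinelis and Sakhanenko \cite{PS}, in the form of
\cite[Proposition~2]{CD}.

\begin{lemma}\label{lem:vecB}
Let $\xi,\xi_1,\dots,\xi_n$ be i.i.d.\ in $H$, and suppose that
$\mE\|\xi-\mE\xi\|^m\le\frac12m!\,\Lambda^{m-2}\Sigma^2$ for all integers $m\ge2$. For
$\delta\in(0,\frac12)$, with probability at least $1-\delta$,
\[
\Big\|\frac1n\sum_{i=1}^n\xi_i-\mE\xi\Big\|
\le2\Big(\frac\Lambda n+\frac\Sigma{\sqrt n}\Big)\log\frac2\delta .
\]
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:noise}]
The vector in \eqref{eq:noise} is the sample mean of $\xi=(y-\la w_0,x\ra)\tilde x$,
where $\tilde x=\cT_\lambda^{-1/2}x$. Since
$\mE\xi=\cT_\lambda^{-1/2}\cS^*(f_H-\cS w_0)$ and $\|\cT_\lambda^{-1/2}\cS^*\|\le1$,
Lemma~\ref{lem:w} gives $\|\mE\xi\|\le R\lambda^\zeta$.

Put $\nu=\sqrt n\,\lambda^\zeta$. By \eqref{eq:lambda}, $n\lambda^{2\zeta+\gamma}\ge1$
and $n\lambda\ge1$, so $\nu^2\ge\lambda^{-\gamma}\ge1$ and
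$\nu^2\ge\lambda^{2\zeta-1}$. Therefore
\[
\|\tilde x\|\le\kappa/\sqrt\lambda\le\kappa\sqrt n,\qquad
\mE\|\tilde x\|^2=\cN(\lambda)\lesssim\nu^2,\qquad\|w_0\|\lesssim\nu .
\]
Write $\cS w_0=(\cS w_0-f_H)+(f_H-f_\rho)+f_\rho$. Lemma~\ref{lem:w} controls the
first term, and Assumption~\ref{as:noise} controls the other two, since
$\|\tilde x\|^2=\tr(\cT_\lambda^{-1}\,x\otimes x)$. This gives
\[
W:=\mE\big[\|\tilde x\|^2\la w_0,x\ra^2\big]
\le3\big(\kappa^2R^2\lambda^{2\zeta-1}+(B^2+Q^2)\cN(\lambda)\big)\lesssim\nu^2 .
\]
For every $m\ge2$ it follows that
\begin{align*}
\mE\|\xi-\mE\xi\|^m\le2^m\,\mE\|\xi\|^m
&\le4^m(\kappa\sqrt n)^{m-2}
\Big(\tfrac12m!\,M^{m-2}Q^2\cN(\lambda)+(\kappa\|w_0\|)^{m-2}W\Big)\\
&\le\tfrac12m!\,(C\nu\sqrt n)^{m-2}(C\nu)^2,
\end{align*}
where $C\lesssim1$ does not depend on $m$. By Lemma~\ref{lem:vecB}, with probability
at least $1-\delta/3$ the sample mean is within
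$4C\nu n^{-1/2}\log(6/\delta)\lesssim\ell\lambda^\zeta$ of $\mE\xi$.
\end{proof}

\end{document}
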